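# Exact Sampling Exponents of Tree-Based Temporal Logic Synthesis for Multi-Robot Meeting Tasks on Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many iterations the sampling-based control synthesis algorithm of Kantaros and Zavlanos needs, under uniform sampling, as the number $N$ of robots grows. The robots move on a fixed connected, undirected, non-complete regular graph and can wait at no cost. The task is a fixed number of meetings, each attended by a fixed fraction of the robots. We find the exact exponential rates in $N$ for the first plan, for a plan of cost $O(N)$, and for an optimal plan. When the meetings must recur, we find the rates for the first prefix and for the first suffix at any root where the first meeting is not taking place. An optimal plan requires a tree of the same exponential order as the whole product automaton. The rate for the first plan is the median of three explicit numbers, and it depends on the Büchi automaton, not only on its language. Adding redundant states can make the algorithm exponentially faster, and for two or more small disjoint teams the natural deterministic automaton is exponentially slower than the usual nondeterministic one.

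## I. Introduction

Linear Temporal Logic (LTL) is widely used to specify collaborative robot tasks, such as sequencing and intermittent communication [1], [2]. Optimal plans can be found by searching the product of the robots' transition systems with a Nondeterministic Büchi Automaton (NBA). With $N$ robots and $q$ locations, this product has at least $q^N$ states.

Kantaros and Zavlanos [1] replace the product by randomly grown trees and prove probabilistic completeness and asymptotic optimality. In one of their experiments, 6500 iterations reach accepting states of a product with three billion states. Their proofs do not explain this, since they rest on the tree eventually containing every reachable state. It is natural to ask how much of the product the tree really needs, and what determines that amount.

We answer this question for meeting tasks on a connected undirected graph in which every location has $d<q$ neighbors, itself included. There are $m$ meetings, with $m$ fixed, and meeting $j$ is attended by $\theta_jN$ robots. The teams may overlap. Let $\rho=\log(q/d)$ and $a_*=\max_j\theta_j\log q$. Under uniform sampling, the required number of iterations is $e^{RN+o(N)}$, with $R$ as follows.

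| Goal | Exponent $R$ |
|---|---|
| First plan (sequencing) or first prefix (recurrence) | median of $a_*$, $\rho$, $S$ |
| Plan of cost $O(N)$ (sequencing) | $\max\{a_*,\rho\}$ |
| First suffix (recurrence, root outside meeting 1) | $\max\{a_*,\rho+\theta_m\log d\}$ |
| Optimal plan (sequencing) | $\log q$ |

The number $S$ is defined in (3) and depends on the automaton. The algorithm attaches each sample to every automaton state that it can, and then selects tree nodes uniformly. Configurations that carry more states are therefore expanded more often. For $m$ small disjoint teams of equal size, the first exponent is $ma_*$ with the deterministic automaton and about $ma_*/e$, for large $m$, with the usual nondeterministic one. Duplicating states brings it arbitrarily close to $a_*$.

The closest earlier result is for STyLuS* [3], which biases the sampling of [1] and bounds the failure probability by a quantity that decays with the number of iterations. That bound does not identify the growth rate in $N$. Finite-sample guarantees for tensor roadmaps [4] and percolation thresholds for sampling-based planners [5] concern the density of samples in a continuous space. The effect of automaton size and determinism on model checkers is studied experimentally in [6], [7]. We know of no earlier matching bounds for the algorithm of [1].

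Several ideas are borrowed. Favoring samples that have made progress is the principle of importance splitting [8], and it is done deliberately in [3]. The recursion behind $S$ is of the type found for growing populations with rare advantageous mutations [9], [10]. Those results do not apply here, because a sample may be attached to any adjacent tree node, so lineages interact. This interaction produces the threshold $\rho$. Related growth problems on Cartesian, rather than tensor, powers are treated in [11].

Section II collects notation and Section III states the problem. Section IV analyzes the growth of the trees, and Section V proves the main results. Section VI evaluates them on examples.

## II. Preliminaries

We use the standard notions of LTL and NBA, as in [1]. Logarithms are natural and limits are taken as $N\to\infty$. An event holds *with high probability* (w.h.p.) if its probability tends to 1. For a random variable $Z$, the notation $Z=e^{RN+o(N)}$ means that $N^{-1}\log Z\to R$ in probability. We write $s\wedge t=\min\{s,t\}$. The *drift* of a jump process is the sum of its possible jumps weighted by their current rates.

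We use Ville's inequality: a nonnegative supermartingale started at $X_0$ ever reaches $c$ with probability at most $X_0/c$. We also use the following result.

**Lemma 2.1 (Janson [12, Theorem 2.14]).** Let a random set contain the elements of a finite ground set independently. Let $X$ count the members of a family of nonempty subsets that it contains, and let $\mu=\mathbb EX$. Let $\Delta$ be the sum, over ordered pairs of intersecting members (equal pairs included), of the probability that both are contained. Then $\mathbb P(X=0)\le\exp(-\mu^2/(2\Delta))$.

## III. Problem Formulation

**Assumption 3.1 (Mobility).** All robots move on the same fixed connected undirected graph with vertex set $Q$, $|Q|=q$. Every vertex has a self-loop and exactly $d<q$ neighbors, itself included. Self-loops have zero cost. All other moves have fixed costs of at least $c_0>0$.

A *configuration* is a point of $\Omega=Q^N$. The robots move synchronously and their costs add. The set $\Gamma(x)$ of configurations adjacent to $x$ has $d^N$ elements and contains $x$. Let $P_1$ be the transition matrix of the uniform random walk of one robot. Then $P=P_1^{\otimes N}$ is symmetric, and $P(x,y)=d^{-N}$ for $y\in\Gamma(x)$.

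Given teams $\mathcal N_j\subseteq\{1,\dots,N\}$ and locations $\ell_j\in Q$, the *meetings* are
$$M_j=\{x\in\Omega: x_i=\ell_j\text{ for all }i\in\mathcal N_j\},\qquad j=1,\dots,m.$$

**Assumption 3.2 (Meetings).** The number $m$ and the locations are fixed. For each $C\subseteq\{1,\dots,m\}$, a fixed fraction of the robots belongs to exactly the teams indexed by $C$, and $N$ grows through values compatible with these fractions. Each $\theta_j=|\mathcal N_j|/N$ is positive. The initial configuration $x^0$ is not in $M_1$.

We set $a_j=\theta_j\log q$, $a_*=\max_ja_j$ and $\rho=\log(q/d)$. Thus $M_j$ and $\Gamma(x)$ occupy fractions $e^{-a_jN}$ and $e^{-\rho N}$ of $\Omega$. The sequencing and recurrence tasks are
$$\phi_{\rm seq}=\Diamond(M_1\wedge\Diamond(M_2\wedge\cdots\wedge\Diamond M_m)),\qquad \phi_{\rm rec}=\bigwedge\nolimits_{j}\Box\Diamond M_j .$$

**Definition 3.3 (Counter automata).** Fix integers $1=w_0<w_1<\dots<w_m=w_{m-1}+1$. The NBA $B_w$ has states of *ranks* $0,\dots,m$, with exactly $w_j$ states of rank at most $j$. The state of rank 0 is initial and the state of rank $m$ is accepting. For $k\ge j$, every state of rank $j$ has a transition to every state of rank $k$, enabled at $x$ if $x\in M_i$ for all $j<i\le k$. This automaton recognizes $\phi_{\rm seq}$. For $\phi_{\rm rec}$, the loop at the accepting state is replaced by the outgoing transitions of the initial state.

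The *usual* automaton has $w_j=j+1$. Every other choice merely duplicates its states. The product automaton has a transition $(x,b)\to(y,b')$ if $y\in\Gamma(x)$ and $b\to b'$ is enabled at $x$.

### A. The Algorithm

We consider [1, Algorithm 2] with the uniform distributions used in its experiments. An iteration draws a tree node $(x,b)$ uniformly and *samples* $y$ uniformly from $\Gamma(x)$. It then performs two steps for each automaton state $b'$. The order of the states is left open in [1], and we take it to be by increasing rank.

1. *Extend.* If $(y,b')$ is absent and some tree node has a transition to it, insert it with the parent that minimizes its cost.
2. *Rewire.* If $(y,b')$ is now present, make it the parent of each successor in the tree whose cost this lowers, and update the costs of descendants.

The prefix tree is rooted at $x^0$ and the initial state, and it seeks an accepting node. For $\phi_{\rm seq}$ such a node gives a complete plan, since it has a free self-loop. For $\phi_{\rm rec}$, a suffix tree is rooted at an accepting node and seeks a node with a transition to that root.

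**Problem 1.** Under Assumptions 3.1 and 3.2, determine the exponential rate in $N$ of the number of iterations needed to find a prefix, a suffix, and a cheap or optimal plan.

Both assumptions are in force throughout.

## IV. Growth of the Sampled Trees

We run the algorithm in continuous time by giving each tree node a Poisson clock of rate one. This does not change the law of the sequence of trees. Let $n(t)$ be the number of iterations by time $t$, let $V_t$ be the set of configurations in the tree, and let the *weight* $r_t(x)$ be the number of nodes with configuration $x$. Then $y$ is sampled at rate
$$h_t(y)=\sum_{x\in V_t}r_t(x)P(x,y).$$

Every sample enters $V_t$, because every configuration in the tree carries a state with an always enabled transition to the initial state. Also, $1\le r_t\le\bar w$ on $V_t$ for a constant $\bar w$. Lemmas 4.4–4.8 use only these two properties and hold uniformly in the root. All lemmas of this section are proved in Appendix A.

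Let $\sigma_R$ be the first time that $|V_t|\ge e^{RN}$, and let $H=\exp(\log^3N)$. Since $P_1$ is irreducible, aperiodic and symmetric, there is an even $G=O(\log N)$ with $|qP_1^G(u,v)-1|\le 1/(2N)$ for all $u,v$. Hence
$$\tfrac12q^{-N}\le P^G(x,y)\le 2q^{-N}\qquad\text{for all }x,y.\tag{1}$$

### A. Levels and Chains

**Definition 4.1 (Level process).** Fix integers $1=w_0\le\dots\le w_m\le\bar w$. Every $x\in V_t$ has a *level* $\lambda(x)$, and initially $\lambda(x^0)=0$ and $r(x^0)=1$. When $y$ is sampled, let $j$ be the largest level among its neighbors in the tree. The level of $y$ becomes the largest $k\ge j$ such that $y\in M_i$ for all $j<i\le k$.

If this inserts $y$ or raises its level, it is a *promotion to $k$*, and $y$ gets weight $w_k$. A promotion with $k>j$ is an *ascent*. After an ascent we also allow any prescribed weight in $[w_k,\bar w]$.

The last option is needed only for the deterministic automaton. A *chain* is a walk $y_0,\dots,y_L$ from the root configuration such that $y_1,\dots,y_L$ are sampled at increasing times.

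**Lemma 4.2 (Levels).** The prefix tree for $B_w$ is the level process with weights $w$ until its first accepting node appears. This happens when level $m$ is first reached.

**Lemma 4.3 (Chains).** Let $y_0,\dots,y_L$ be a chain and let $(y_i,b_i)_{i\le L}$ be a path of the product automaton from the root. Once the chain has been sampled, $(y_L,b_L)$ is in the tree with cost at most that of the path. The same holds if the path is extended to $(y_L,b')$, where $b'$ has higher rank than $b_L$.

### B. Exploration of the Configuration Space

**Lemma 4.4 (Growth).** Let $A_t=V_t$ and $v=1$, or, in a level process, let $A_t$ be the set of configurations of level at least $j$ and $v=w_j$. Let $0<s<\log q$ and $\varepsilon>0$. Then w.h.p. $|A_t|$ reaches $e^{sN}$ within time $(s/v+\varepsilon)N$ after $A_t$ becomes nonempty. In particular, $\sigma_s=O(N)$ w.h.p.

**Lemma 4.5 (Hitting).** Fix $\varepsilon>0$. At a stopping time $t$, choose a set $\mathcal W$ of walks of length $L=O(\log N)$ starting in $V_t$, with $|\mathcal W|d^{-NL}\ge e^{\varepsilon N}$. For large $N$, with conditional probability at least $1-\exp(-e^{\varepsilon N/2})$, some $(y_0,\dots,y_L)\in\mathcal W$ has $y_1,\dots,y_L$ sampled in order during $(t,t+L]$.

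For $g:\Omega\to[0,\infty)$, write $g(V)=\sum_{x\in V}g(x)$ and $\bar g=q^{-N}g(\Omega)$.

**Lemma 4.6 (Spread).** Each of the following holds w.h.p.

(i) For a given family of $e^{O(N)}$ nonnegative functions, $g(V_t)\le H(\|g\|_\infty+|V_t|\bar g)$ for all $g$ in the family and all $t\le N^2$.

(ii) $|V_t|-1\le n(t)\le3\bar wN^2|V_t|$ for all $t\le N^2$.

(iii) Let $c>0$ and $0<R<\beta\le\log q$. A given set $D$ with $|D|\le e^{-\beta N}q^N$ and $\max_xP(x,D)\le e^{-cN}$ is not sampled up to time $\sigma_R$.

### C. The Dense and Sparse Phases

Beyond $e^{\rho N}$ samples, every configuration has many neighbors in the tree and short chains appear.

**Lemma 4.7 (Dense phase).** (i) Let $\beta\le\log q$, let $D_1,\dots,D_m$ be given sets of size at least $e^{-\beta N}q^N$, and let $R>\max\{\rho,\beta\}$. Then w.h.p. the first $e^{RN}$ iterations contain a chain of length $O(1)$ that visits $D_1,\dots,D_m$ at increasing positive steps.

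(ii) If $R>\log q$, then any given walk of length $O(1)$ from the root is w.h.p. a chain within $e^{RN}$ iterations.

Below $e^{\rho N}$ samples, we measure the interaction between lineages by the *crowding*
$$\kappa_t(x)=\sum_{x'\in V_t\setminus\{x\}}\frac{|\Gamma(x)\cap\Gamma(x')|}{d^N}=\sum_{x'\in V_t\setminus\{x\}}d^NP^2(x,x').$$
Let $\gamma=-\log\max_{u,v}dP_1^3(u,v)$. The quantity $dP_1^3(u,v)$ is the probability that two steps from $u$ end at one of the $d$ neighbors of $v$. The graph is connected and $d<q$, so two steps can reach more than $d$ vertices. Hence $\gamma>0$.

**Lemma 4.8 (Sparse phase).** Let $0<R<\rho$ and $0<\delta<\min\{\gamma,\rho-R\}$. There is a stopping time $\zeta\le\sigma_R\wedge N^2$, equal to $\sigma_R$ w.h.p., such that for $t<\zeta$:

(i) $\kappa_t(x)\le2H$, and the drift of $\kappa_t(x)$ is at most $\bar we^{-\delta N}$, for all $x\in\Omega$;

(ii) $\sum_{y\in\Gamma(x)}h_t(y)\le r_t(x)+\bar w\kappa_t(x)$ for all $x\in V_t$;

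(iii) $\sum_{y\in\Gamma(x)}h_t(y)\kappa_t(y)\le2\bar wHe^{-\delta N}$ for all $x\in\Omega$.

Moreover:

(iv) given the past at a stopping time $s$, the expected number of ways in which a given list $y_1,\dots,y_L$ is sampled in order during $(s,\zeta]$ is at most $(2\bar wHN^2d^{-N})^L/L!$.

### D. Growth of the Levels

Let $(X_s)$ be the random walk with matrix $P$ and uniform $X_0$. For $0\le j<k\le m$, define
$$I_{jk}=-\frac1N\log\sup_{0\le s_{j+1}\le\dots\le s_k}\mathbb P\big(X_{s_i}\in M_i\text{ for all }j<i\le k\big).\tag{2}$$
The probability factors over the robots, so $I_{jk}$ does not depend on $N$. We have $I_{k-1,k}=a_k$ and $I_{jk}\ge a_i$ for $j<i\le k$. For disjoint teams, $I_{jk}=a_{j+1}+\dots+a_k$. Define
$$\tau_0=0,\qquad\tau_k=\min_{j<k}\Big(\tau_j+\frac{I_{jk}}{w_j}\Big),\qquad S=\max_{j<m}w_j(\tau_m-\tau_j).\tag{3}$$
Let $T_k$ be the first time that some level is at least $k$. Let $U_k(t)$ be the set of configurations that have had level exactly $k$ at some time up to $t$.

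**Proposition 4.9 (Growth of the levels).** For every level process and every $\varepsilon>0$, the following hold w.h.p. for all $k$.

(i) If $0<R<\log q$, then $T_k\wedge\sigma_R\le(\tau_k+\varepsilon)N$.

(ii) If $0<R<\rho$, then $|U_k(t)|\le\exp\big(w_k(t-\tau_kN)+\varepsilon N\big)$ for all $t\le\sigma_R$.

*Proof.* Both parts are proved by induction on $k$, for all $\varepsilon$ at once. Let $\eta>0$ be small compared with $\varepsilon$.

(i) The case $k=0$ is trivial. Let $j$ attain the minimum defining $\tau_k$, and fix steps $s_i$ for which the probability in (2) is at least $e^{-(I_{jk}+\eta)N}$. By induction we may assume $T_j\le(\tau_j+\eta)N$, since otherwise $\sigma_R$ satisfies this bound. Put $s=\min\{R,I_{jk}+2\eta\}$. By Lemma 4.4, the set $A$ of configurations of level at least $j$ reaches size $e^{sN}$ by time $(\tau_k+4\eta)N$. If $s=R$, we are done.

Otherwise, let $\mathcal W$ consist of the walks of length $L=G+s_k$ that start in $A$ and lie in $M_i$ at step $G+s_i$ for all $j<i\le k$. By (1), $|\mathcal W|d^{-NL}\ge e^{\eta N}/2$. By Lemma 4.5, one of them is sampled in order within time $L$. Its endpoint then has level at least $k$.

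(ii) Take $\zeta$ from Lemma 4.8. Let $F(t)$ be the sum of $e^{-w_ks}$ over the times $s\le t$ of ascents to $k$. We first show that w.h.p.
$$F(\zeta)\le\Lambda:=\exp(-w_k\tau_kN+\varepsilon N/2).\tag{4}$$
For $k=0$ there are no ascents, so let $k\ge1$. Let $\zeta'$ be the minimum of $\zeta$ and the first time that $|U_j(t)|>e^{w_j(t-\tau_jN)+\eta N}$ for some $j<k$. By induction, $\zeta'=\zeta$ w.h.p.

For each promotion, choose a neighbor of largest level, and go back to the moment when that neighbor acquired this level. Repeating this gives a chain from the root, called the *ancestry* of the promotion. Levels along it increase exactly at ascents, so it contains at most $m$ ascents. Call an ascent to $k$ *short* if its ancestry has no $G$ consecutive steps that are not ascents, and *long* otherwise.

The ancestry of a short ascent has length at most $mG$ and ends in $M_k$. We have $P(x,M_k)\le d^{-\theta_kN}$ for all $x$, and $(2\bar wHN^2)^{(m+1)G}=e^{o(N)}$. Summing Lemma 4.8(iv) over walks, the expected number of short ascents up to $\zeta$ is at most $e^{o(N)}d^{-\theta_kN}\to0$.

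For a long ascent, keep the part of the ancestry that begins with the last such run of $G$ steps. It starts at an entry into $U_j$ for some $j<k$, has length at most $(m+1)G$, and visits $M_{j+1},\dots,M_k$ in order after step $G$. There are $e^{o(N)}$ choices for the steps of these visits. For each choice, (1) and (2) bound the total random-walk probability of the corresponding walks by $2e^{-I_{jk}N}$.

There are at most $e^{w_j(t-\tau_jN)+\eta N}$ entries into $U_j$ strictly before $t\wedge\zeta'$. Apply Lemma 4.8(iv) at each of them. The number $Y(t)$ of long ascents to $k$ up to $t\wedge\zeta'$ then satisfies
$$\mathbb EY(t)\le\sum_{j<k}e^{w_j(t-\tau_jN)-I_{jk}N+2\eta N}\le\sum_{j<k}e^{w_j(t-\tau_kN)+2\eta N},$$
where the second inequality follows from (3).

Put $t_0=(\tau_k-3\eta)N$. Then $\mathbb EY(t_0)\le ke^{-\eta N}$, so w.h.p. $Y(t_0)=0$. For $t\ge t_0$ we have $\mathbb EY(t)\le ke^{w_k(t-t_0)+2\eta N}$, since $w_j\le w_k$. Summing over at most $N^2+1$ unit intervals, the long ascents in $(t_0,\zeta']$ contribute at most $e^{-w_kt_0+2\eta N+o(N)}$ to $F$ in expectation. Markov's inequality gives (4) when $(3\bar w+3)\eta\le\varepsilon/2$.

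It remains to bound growth within level $k$. Let $c(x)=\bar w$ if $x$ entered $U_k$ by an ascent, and $c(x)=1$ otherwise. Define
$$\Phi_t=\sum_{x\in U_k(t)}\big(c(x)+\bar w\kappa_t(x)\big)\ge|U_k(t)|.$$
The new term created by an ascent is at most $3\bar wH$. Any other promotion to $k$ creates a term $1+\bar w\kappa_t(y)$, where $y\in\Gamma(x)$ for some $x$ whose current level is $k$. Such an $x$ has $r_t(x)\le w_kc(x)$. By Lemma 4.8(i)–(iii), the drift of $\Phi$ before $\zeta$, excluding the new terms created by ascents, is at most
$$\sum_{x\in U_k(t)}\big(w_kc(x)+\bar w\kappa_t(x)+3\bar w^2He^{-\delta N}\big)\le(w_k+N^{-2})\Phi_t .$$
Consider the process
$$e^{-(w_k+N^{-2})t}\Phi_t+3\bar wH(\Lambda-F(t)),$$
stopped at $\zeta$ and set to zero once $F>\Lambda$. It is a nonnegative supermartingale with initial value at most $4\bar wH\Lambda$. By Ville's inequality and (4), w.h.p. $\Phi_t\le4e\bar wNH\Lambda e^{w_kt}$ for all $t\le\zeta$. This proves (ii). ∎

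## V. Feasibility and Optimality

Observe first that $S\ge a_*$. Indeed, tracing the minimizers in (3) back from $m$ shows that each $i$ lies in an interval $(j,k]$ with $a_i\le I_{jk}=w_j(\tau_k-\tau_j)\le S$. Therefore
$$\alpha:=\operatorname{median}\{a_*,\rho,S\}=\min\{S,\max\{\rho,a_*\}\}=\max\{a_*,\min\{S,\rho\}\}.$$

**Theorem 5.1 (First prefix).** For every level process, both $n(T_m)$ and $|V_{T_m}|$ equal $e^{\alpha N+o(N)}$. In particular, for either task and every automaton $B_w$, the first accepting node appears after $e^{\alpha N+o(N)}$ iterations, in a tree with $e^{\alpha N+o(N)}$ nodes.

*Proof.* Since $|V_t|\le n(t)+1$, it suffices to bound $|V_{T_m}|$ from below and $n(T_m)$ from above.

Let $0<R<\alpha$. We show that $T_m>\sigma_R$ w.h.p. Suppose first that $R<a_j$ for some $j$. Reaching level $m$ requires a sample in $M_j$, and Lemma 4.6(iii) excludes this up to time $\sigma_R$.

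Otherwise $R<\min\{S,\rho\}$. Let $j$ attain the maximum defining $S$. By Proposition 4.9(i) and Lemma 4.4, for small $\varepsilon$, w.h.p.
$$\sigma_R\le(\tau_j+R/w_j+2\varepsilon)N<(\tau_m-\varepsilon)N.$$
Proposition 4.9(ii) then gives $|U_m(\sigma_R)|<1$, as required.

For the upper bound, apply Lemma 4.7(i) with $D_j=M_j$. It gives $n(T_m)\le e^{RN}$ w.h.p. for every $R>\max\{\rho,a_*\}$. This suffices unless $S<\rho$. In that case take $S<R<\rho$ and put $t^*=T_m\wedge\sigma_R$. By both parts of Proposition 4.9, for small $\varepsilon$, w.h.p.
$$|V_{t^*}|\le\sum_{k=0}^m e^{w_k(\tau_m+\varepsilon-\tau_k)N+\varepsilon N}\le(m+1)e^{(S+(\bar w+1)\varepsilon)N}<e^{RN}.$$
Hence $t^*=T_m$, and Lemma 4.6(ii) gives $n(T_m)\le3\bar wN^2e^{RN}$. Letting $R$ decrease to $S$ proves the first claim. The second follows from Lemma 4.2. ∎

**Corollary 5.2 (Redundant states).** (i) For any teams and any integer $K\ge2$, the automaton with $w_j=K^j$ for $j<m$ has $a_*\le\alpha\le a_*K/(K-1)$.

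(ii) For disjoint teams of equal size with $ma_*\le\rho$, the usual automaton has $\alpha=c_ma_*$, where
$$c_m=\max_{1\le i\le m}\ i\sum_{k=i}^m\frac1k,\qquad \lim_{m\to\infty}\frac{c_m}{m}=\frac1e .$$

*Proof.* By (3), $\tau_m-\tau_j\le\sum_{k>j}a_k/w_{k-1}$. For disjoint teams equality holds, because $w$ is nondecreasing. Substituting the two choices of $w$ gives (i) and the formula in (ii). The limit is $\max_{0<u\le1}u\log(1/u)$. ∎

Next, consider the deterministic automaton for $\phi_{\rm seq}$ with states $0,\dots,m$, processed in this order. On reading $x$, it moves from $j$ to the largest $k\ge j$ such that $x\in M_i$ for all $j<i\le k$.

**Theorem 5.3 (Deterministic automaton).** If $I_{0m}<\min\{\gamma,\rho/2\}$, then with the deterministic automaton the first plan appears after $e^{I_{0m}N+o(N)}$ iterations. If, in addition, $m\ge2$ and the teams are disjoint, this exponent is strictly larger than that of the usual automaton.

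*Proof.* Consider the level process with all $w_j=1$ and weight 2 after an ascent. Separating two groups of meetings by a long gap in (2) shows that $I_{jl}\le I_{jk}+I_{kl}$. Hence this process has $\alpha=S=I_{0m}$.

The tree follows this process as long as every sample has only one neighbor in $V_t$. Indeed, by induction, all states carried by $x$ move to $\lambda(x)$ on reading $x$. A new sample $y$ whose only neighbor in $V_t$ is $x$ receives the state $\lambda(x)$. In case of an ascent it also receives $\lambda(y)$, through its self-loop. An old sample has only one neighbor in $V_t$ only if $V_t=\{x^0\}$, and then nothing changes.

Choose $I_{0m}<R<\delta<\min\{\gamma,\rho-R\}$ and let $Z_t=\sum_{x\in V_t}\kappa_t(x)$. By symmetry and Lemma 4.8(i), the drift of $Z$ before $\zeta$ is at most $2\bar we^{(R-\delta)N}$. Samples with a second neighbor in $V_t$ occur at rate at most $\bar wZ_t$. Their expected number up to $\zeta$ is thus at most $2\bar w^2N^4e^{(R-\delta)N}\to0$. Since $T_m<\zeta$ w.h.p., Theorem 5.1 gives the first claim.

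For disjoint teams and $m\ge2$, the usual automaton has $S=\max_i\sum_{k\ge i}(i/k)a_k<\sum_ka_k=I_{0m}$. ∎

The next result shows that the thresholds for plan quality do not depend on $w$. Let $J_n$ be the least cost of an accepting node after $n$ iterations, with $J_n=\infty$ if there is none. Let $J^*$ be the optimal cost.

**Theorem 5.4 (Cost thresholds).** Consider $\phi_{\rm seq}$ with any automaton $B_w$, and let $n=\lfloor e^{RN}\rfloor$ with $R>0$. Then $J^*=O(N)$, and the following hold w.h.p.

(i) If $R<\max\{\rho,a_*\}$, then $J_n\ge N^2/\log^5N$.

(ii) If $\max\{\rho,a_*\}<R<\log q$, then $J^*+cN\le J_n\le CN$, where $c,C>0$ do not depend on $N$.

(iii) If $R>\log q$, then $J_n=J^*$.

When the tree first contains an optimal plan, it has $q^{N+o(N)}$ nodes.

*Proof.* Let $J_i^*$ be the least cost for robot $i$ to visit its own meeting locations in order. Send the teams to their meetings one after another along cheapest paths, with all other robots waiting. This walk has length at most $mq$ and cost $\sum_iJ_i^*$, and no plan is cheaper. Thus $J^*=\sum_iJ_i^*=O(N)$. Lemmas 4.3 and 4.7 now give (iii) and the upper bound in (ii).

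Let $z$ place each robot at its last meeting location, or at its initial location if it attends no meeting. A robot that ends elsewhere pays at least $J_i^*+c_0$. Hence an accepting node of cost at most $J^*+cN$ lies over the Hamming ball $D$ of radius $cN/c_0$ around $z$, and its configuration has been sampled.

Let $R<R'<\log q$. For small $c$, we have $|D|\le e^{\xi N}$ with $0<\xi<\min\{\log d,\log q-R'\}$. Since $P(x,D)\le|D|d^{-N}$, Lemma 4.6(iii) shows that w.h.p. $D$ is not sampled up to $\sigma_{R'}$. Iteration $n$ precedes $\sigma_{R'}$, which proves the lower bound in (ii). Letting $R'$ approach $\log q$ proves the last claim.

In (i), the case $R<a_*$ follows from Theorem 5.1. Otherwise take $R<R'<\rho$, apply Lemma 4.8 with $R'$, and put $L_0=\lfloor N/\log^4N\rfloor$. Consider a self-avoiding walk from $x^0$ of length $L\le L_0$. Summing Lemma 4.8(iv) over the $L!$ orders, this walk lies in $V_\zeta$ with probability at most $e^{o(N)}d^{-NL}$.

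The expected number of such walks in $V_\zeta$ that end in $M_1$ is therefore at most $e^{o(N)}d^{-\theta_1N}\to0$. In $L_0$ steps of the random walk, the number of individual robot moves is binomial with parameters $L_0N$ and $1-1/d\ge1/2$. By Hoeffding's inequality, the expected number of such walks in $V_\zeta$ with length $L_0$ and fewer than $L_0N/4$ moves is at most $e^{o(N)-L_0N/8}\to0$.

Erasing loops from any plan in the tree gives a self-avoiding walk from $x^0$ to $M_1$ of no greater cost. Thus $J_n\ge c_0L_0N/4$ w.h.p., which proves (i). ∎

**Theorem 5.5 (First suffix).** Consider $\phi_{\rm rec}$ with any automaton $B_w$. Let the suffix tree be rooted at a reachable accepting node with configuration $x\notin M_1$. Uniformly in $x$, the first cycle is found after $e^{\beta N+o(N)}$ iterations, where
$$\beta=\max\{a_*,\ \rho+\theta_m\log d\}.$$

*Proof.* Every predecessor of the root lies over $D=M_m\cap\Gamma(x)$. The root is reachable, so $D$ is nonempty, and therefore
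$$|D|=d^{(1-\theta_m)N}=e^{-(\rho+\theta_m\log d)N}q^N .$$
Since $x\notin M_1$, a cycle first moves to the initial automaton state. It must then visit $M_1,\dots,M_{m-1}$ and $D$ at nodes other than the root, so each of these sets must be sampled. Lemma 4.6(iii) gives the lower bound.

Conversely, for $R>\beta$, Lemma 4.7(i) gives a chain through these sets within $e^{RN}$ iterations. By Lemma 4.3, the tree then has a node of rank $m-1$ over $D$, and this node has a transition to the root. ∎

**Remark 5.6 (Order of the meetings).** The formula $\phi_{\rm rec}$ does not depend on how the meetings are numbered, but $\beta$ can. It is minimized by placing the smallest team last.

## VI. Numerical Examples

This section evaluates the formulas; it reports no simulations. The robots move on the $10\times10$ torus grid, so $q=100$, $d=5$, $\rho=\log20$ and $\gamma=\log(25/13)$. There are six disjoint teams of equal size, and $c_6=2.9$.

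### A. Case Study I

Each team contains $N/6$ robots. Up to subexponential factors and rounding of the bases, the numbers of iterations are as follows.

| Goal | Iterations |
|---|---|
| First plan, usual automaton (7 states) | $9.26^N$ |
| First plan, $K=2$ (33 states) | $4.53^N$ |
| First plan, limit of large $K$ | $2.15^N$ |
| Plan of cost $O(N)$ | $20^N$ |
| First suffix | $26.15^N$ |
| Optimal plan | $100^N$ |

Selecting uniformly among distinct configurations, instead of among nodes, gives the level process with all $w_j=1$. This change raises the first entry to $20^N$.

### B. Case Study II

Each team contains $s=N/50$ robots. Then $I_{06}\approx0.55<\gamma\approx0.65<\rho/2$, so Theorem 5.3 applies. On the same scale, the first plan needs $100^{6s}$ iterations with the deterministic automaton, $100^{2.9s}$ with the usual one, and about $100^{1.97s}$ with 33 states. All three automata recognize the same language.

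## VII. Conclusion

We determined the exponential sample complexity of the algorithm of [1], under uniform sampling, for meeting tasks on regular graphs. A first plan can require an exponentially small part of the product automaton, whereas an optimal plan allows no exponential saving in memory. Nondeterminism and redundant automaton states act as a sampling bias and can lower the first exponent.

The lower bounds concern this algorithm. They do not apply to other planners or to the steered sampling of [3]. Irregular graphs, which include those in the experiments of [1], remain open. So do general LTL formulas, a number of meetings growing with $N$, and the deterministic automaton with large teams.

## Appendix A. Proofs of Lemmas

We realize the process as follows. Each ordered pair $(x,y)$ with $y\in\Gamma(x)$ has an independent Poisson process of rate $\bar wd^{-N}$, with independent uniform marks in $[0,\bar w]$. A point causes $y$ to be sampled if $x$ is in the tree and the mark is at most the current weight of $x$. Points with marks at most 1 are called *basic*. They have rate $d^{-N}$ and always take effect once $x$ is in the tree.

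### A. Proof of Lemma 4.2

Set $M_{m+1}=\emptyset$. We show by induction that each $x\in V_t$ carries exactly the states of rank at most $\lambda(x)$, and that $x\notin M_{\lambda(x)+1}$. This holds for the root. It implies that the states carried by $x$ lead, on reading $x$, exactly to the states of rank at most $\lambda(x)$. The existing nodes therefore give a sample $y$ exactly the ranks up to $j$. As higher ranks are processed, the self-loop at $y$ adds exactly the ranks $k$ with $y\in M_{j+1}\cap\dots\cap M_k$. ∎

### B. Proof of Lemma 4.3

Let $v_i=(y_i,b_i)$ and let $C_i$ be the cost of the path up to $v_i$. We claim that $v_i$ is present with cost at most $C_i$ when the chain's sampling of $y_i$ reaches the Rewire step for $b_i$. For $i=0$, use the initial tree instead.

Suppose the claim holds for $i$. If $v_{i+1}$ is present at that moment, its cost after the step is at most $C_{i+1}$. Otherwise it is inserted later, at the latest when the chain samples $y_{i+1}$, and $v_i$ is then an available parent. Costs never increase, so the claim follows. The same argument covers $(y_L,b')$, which is processed later in the last iteration. ∎

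### C. Proof of Lemma 4.4

Let $0<|A|<e^{sN}$ and $f=\mathbf 1_A/\sqrt{|A|}$. Since $P$ is symmetric and $G$ is even, Jensen's inequality for the spectral measure of $f$, together with (1), gives
$$\langle f,Pf\rangle^G\le\langle f,P^Gf\rangle\le2|A|q^{-N}\le2e^{-(\log q-s)N}.$$
Thus $\langle f,Pf\rangle=o(1)$ uniformly in $A$. The set $A_t$ therefore gains members at rate at least
$$v\sum_{x\in A_t}P(x,\Omega\setminus A_t)\ge(1-o(1))v|A_t|.$$
The time to reach size $e^{sN}$ is stochastically dominated by a sum of independent exponentials with rates $(1-o(1))vi$, $1\le i<e^{sN}$. This sum has mean $(s/v+o(1))N$ and bounded variance. ∎

### D. Proof of Lemma 4.5

Call $(x,y,i)$ open if $(x,y)$ has a basic point in $(t+i-1,t+i]$. These events are independent, with probability $p\in[d^{-N}/2,d^{-N}]$. A walk of $\mathcal W$ with all $(y_{i-1},y_i,i)$ open is sampled in order. The expected number of such walks is $\mu=|\mathcal W|p^L\ge2^{-L}e^{\varepsilon N}$.

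Fix a walk and a nonempty set $E$ of its steps. At most $d^{N(L-|E|)}$ walks share these steps, as one sees by extending in both directions from a shared step. Hence
$$\Delta\le\mu\sum_{E\ne\emptyset}(pd^N)^{L-|E|}\le2^L\mu.$$
Lemma 2.1 completes the proof, since $2^L$ is polynomial in $N$. ∎

### E. Proof of Lemma 4.6

If $0\le g\le1$, then $\sum_yh_t(y)(e^{g(y)}-1)\le2\bar w(Pg)(V_t)$. Therefore
$$\exp\Big(g(V_t)-2\bar w\int_0^t(Pg)(V_s)\,ds\Big)$$
is a supermartingale with initial value at most $e$. By Ville's inequality, with probability at least $1-e^{1-N^2}$,
$$g(V_t)\le N^2+2\bar wN^2(Pg)(V_t)\qquad\text{for all }t\le N^2.$$
Normalize each nonzero $g$ in the family to $\|g\|_\infty=1$, apply this to $g,Pg,\dots,P^{G-1}g$, and take a union bound. Since $P^Gg\le2\bar g$ by (1), we get
$$g(V_t)\le(2\bar wN^2)^G\big(GN^2+2|V_t|\bar g\big),$$
which proves (i).

The same supermartingale argument applies to $n(t)$, whose rate is at most $\bar w|V_t|$. This gives the upper bound in (ii). The lower bound holds because an iteration adds at most one configuration.

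For (iii), apply (i) to $g=P\mathbf 1_D$. Before $\sigma_R\wedge N^2$, and until (i) fails, $D$ is sampled at rate at most $\bar wH(e^{-cN}+e^{(R-\beta)N})=o(N^{-2})$. By Lemma 4.4, $\sigma_R\le N^2$ w.h.p. ∎

### F. Proof of Lemma 4.7

Fix $\rho<R_1<R'<R_2<\log q$ and put $p=e^{R_1N}q^{-N}$. In each $\Gamma(y)$, choose $\lfloor d^N/u\rfloor$ disjoint blocks of size $u=\lceil q^Ne^{-R'N}\rceil\le d^N$. By (1), the walks of length $G$ from $V_{\sigma_{R_2}}$ to a given block satisfy $|\mathcal W|d^{-NG}\ge e^{(R_2-R')N}/2$. By Lemma 4.5 and a union bound, w.h.p. every block meets the tree at time $t_1=\sigma_{R_2}+G$.

From then on, the basic points from $V_{t_1}$ sample each $y$ at rate at least $1/(2u)\ge2p$, independently for different $y$. The drift of $|V_t|$ is at most $\bar w|V_t|$, so w.h.p. the tree grows only by a polynomial factor in the $O(\log N)$ time units after $\sigma_{R_2}$. By Lemma 4.6(ii), at most $e^{R_2N+o(N)}$ iterations occur by time $t_1+O(1)$.

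For (ii), choose $R_1$ with $2\log q-R_1<R$. After $t_1$, each iteration samples any given $y$ with conditional probability at least $2p/(\bar wq^N)$. The expected number of iterations needed to sample the given walk in order is then $o(e^{RN})$. This proves (ii). It also proves (i) when $\beta=\log q$, because $\Omega$ has diameter less than $q$.

For (i) with $\beta<\log q$, choose $R_1>\beta$ and $R_2<R$. By thinning, we can declare the pairs $(y,i)$ *active* independently with probability $p$, in such a way that an active pair implies a sample of $y$ in $(t_1+i-1,t_1+i]$. Put $\xi=R_1-\rho$, so that $p=e^{\xi N}d^{-N}$. Choose a constant $s_0$ with
$$e^{-\xi N/4}\le q^NP^s(x,y)\le e^{\xi N/4}\qquad\text{for all }s\ge s_0\text{ and all }x,y,$$
and an integer constant $L\ge s_0(2+2\xi^{-1}\log q)$.

Since $p|D_j|\to\infty$, w.h.p. there are $z_j\in D_j$ with $(z_j,jL)$ active. Let $z_0$ be the root configuration. The pairs at other steps are independent of these choices. It therefore suffices to join two given configurations by a walk of length $L$ whose interior pairs are all active.

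Let $Y$ be a uniformly random walk of length $L$ between them, and let $\emptyset\ne E\subseteq\{1,\dots,L-1\}$. We claim that
$$\max_{(y_i)}\mathbb P(Y_i=y_i\text{ for all }i\in E)\le d^{-N|E|}e^{\xi N|E|/2}.\tag{5}$$
This probability is a product of $|E|+1$ transition probabilities, one for each gap, divided by an entry of $P^L$. Each factor is at most $d^{-N}$.

If some gap has length at least $s_0$, its factor divided by the denominator is at most $e^{\xi N/2}$, and (5) follows. Otherwise $|E|>L/s_0-1\ge1+2\xi^{-1}\log q$. The reciprocal of the denominator is then at most $q^Ne^{\xi N/4}\le e^{\xi N|E|/2}$, and (5) follows again.

Let $Z$ count the walks whose interior pairs are all active. Classifying pairs of walks by the set of interior steps at which they agree, (5) gives
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le1+\sum_{E\ne\emptyset}p^{-|E|}d^{-N|E|}e^{\xi N|E|/2}\le1+2^Le^{-\xi N/2}.$$
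Hence $Z>0$ w.h.p., uniformly in the endpoints. Concatenating $m$ such walks gives the chain. ∎

### G. Proof of Lemma 4.8

For each $z\in\Omega$, the functions $\mathbf 1_{\Gamma(z)}$ and $d^NP^3(z,\cdot)$ have mean $e^{-\rho N}$. Their maxima are at most 1 and $e^{-\gamma N}$, respectively. Let $\zeta$ be the minimum of $\sigma_R$, $N^2$, and the first time that one of the bounds
$$|V_t\cap\Gamma(z)|\le2H,\qquad\sum_{x'\in V_t}d^NP^3(z,x')\le e^{-\delta N}\qquad(z\in\Omega)\tag{6}$$
fails. By Lemmas 4.4 and 4.6(i), $\zeta=\sigma_R$ w.h.p.

The first bound in (6) gives $h_t\le2\bar wHd^{-N}$ before $\zeta$. Integrating these intensities successively over ordered times in $[0,N^2]$ proves (iv). The same bound gives
$$\kappa_t(x)\le d^{-N}\sum_{y\in\Gamma(x)}|V_t\cap\Gamma(y)|\le2H.$$
By the second bound, the drift of $\kappa_t(x)$ is at most
$$\sum_yh_t(y)d^NP^2(y,x)\le\bar w\sum_{x'\in V_t}d^NP^3(x',x)\le\bar we^{-\delta N},$$
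which proves (i). Part (ii) follows from the identities $\sum_{y\in\Gamma(x)}h_t(y)=\sum_{x'\in V_t}r_t(x')d^NP^2(x',x)$ and $d^NP^2(x,x)=1$. Finally,
$$\sum_{y\in\Gamma(x)}h_t(y)\kappa_t(y)\le2\bar wH\sum_yP(x,y)\sum_{x'\in V_t}d^NP^2(y,x')\le2\bar wHe^{-\delta N},$$
which is (iii). ∎
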